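# Which Nonlinear Fractals Can Small Neural Networks Express?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th iterate of a totally disconnected iterated function system (IFS) with $J$ maps has $J^k$ pieces. Dym, Sober and Daubechies showed that when the maps are affine, a ReLU network with $O(k)$ parameters expresses this set exactly. On the line the iterates are finite unions of intervals for nonlinear maps too, so one can ask whether the saving comes from the recursion or from the special form of the maps. We show that recursion alone saves almost nothing. Möbius maps still need only $O(k)$ parameters. But for any real analytic maps that are not all rational functions, almost every placement of the pieces needs $\Omega(J^k/k^2)$ parameters, at any depth and with arbitrary real weights. One hidden layer already achieves $O(J^k)$. For inverse branches of a rational function with real Julia set, started from a generic interval, we obtain a complete classification: the size is $\Theta(k)$ for power and Chebyshev maps, and $\Omega(J^k/k)$ for all others. The lower bounds are unconditional.

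---

A deep ReLU network can have exponentially more linear regions than parameters [15], but most functions with that many regions have no small network. Self-similar objects are a principal source of functions that do. Dym, Sober and Daubechies [7] expressed the $k$-th iterate of a totally disconnected affine IFS with constant width and depth $O(k)$. Similar bounds hold for self-similar functions and for iterates of refinement operators [5, 6], with recent extensions to forcing terms and two variables [4, 8].

All these constructions subdivide space by affine maps. Many familiar fractals, such as continued fraction sets and Julia sets, are generated by nonlinear maps. In the plane such maps usually bend polygons, which rules out exact expression at once. On the line there is no such obstacle. Every iterate is expressed by some network, and the only question is its size. We know of no earlier work on this question.

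The usual lower bound methods do not answer it. Counting linear regions gives only $\Omega(k)$. The dimension argument of [7] does not apply, because our families have a bounded number of parameters. Depth separation theorems such as [12, 15] restrict the depth.

Our main result is that the construction of [7] extends to Möbius maps, while for typical systems containing a non-rational analytic map, depth saves at most a factor of order $k^2$ over listing the intervals. The obstruction is algebraic. The endpoints produced by a small network must satisfy a multilinear equation. To see this we adapt a dimension count from algebraic complexity theory, due to Shoup and Smolensky [13] and Baur and Halupczok [2]; see also Heintz and Sieveking [10]. (Arithmetic properties of weights were used in a different way in [1], to bound depth.) The main work is to show that the endpoints of a nonlinear IFS satisfy no such equation. We deform the IFS into the complex plane and drive its endpoints, one at a time, into a singularity of one of the maps.

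## 1 Problem setup and main results

### 1.1 Neural network notation

**Definition 1 (NNF).** A *network* is a finite sequence of neurons, each applying $\mathrm{ReLU}(t)=\max(t,0)$ to an affine combination of the input $x\in\mathbb R$ and earlier neurons. An affine combination of the input and the neurons is a *neural network function* (NNF). The *size* of the representation is its number of nonzero weights and biases.

Weights are arbitrary real numbers. Our lower bounds hold for all these networks. Our upper bounds use ordinary layered networks, with width and depth as in [7].

Fix a compact interval $\mathcal K$ whose interior contains all the sets to be expressed.

**Definition 2 (Indicator).** An NNF $\varphi$ is an *indicator* of a compact set $C$ if $C=\{x\in\mathcal K:\varphi(x)\ge0\}$. We write $s(C)$ for the least size of an indicator of $C$.

### 1.2 Iterated function systems on an interval

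Throughout, an *IFS* consists of $J\ge2$ continuous injective maps $f_1,\dots,f_J$ from $C_0=[a,b]$ into itself, with pairwise disjoint images. Thus $C_0$ is a nice set in the terminology of [7]. We will not need contractivity. For a word $w=w_1\cdots w_k$, put

$$f_w=f_{w_1}\circ\cdots\circ f_{w_k},\qquad C_k=\bigcup_{|w|=k}f_w(C_0).$$

The set $C_k$ consists of $J^k$ disjoint intervals, with endpoints $f_w(a)$ and $f_w(b)$. Every IFS satisfies

$$k\log_2J\le s(C_k)\le O(J^k).\tag{1}$$

The lower bound holds because each neuron at most doubles the number of linear regions. For the upper bound, $-\operatorname{dist}(x,C_k)$ has at most $3J^k$ knots, and one hidden layer expresses it.

To speak of typical systems, we fix the shapes of the maps and vary the positions of their images. A *Möbius map* is a nonconstant real function $(\alpha x+\beta)/(\gamma x+\eta)$.

**Definition 3 (Placement).** Let $g_1,\dots,g_J$ be real analytic near $C_0$, with nonvanishing derivatives on $C_0$. A *placement* is a tuple of Möbius maps $M_j$ such that the maps $f_j=M_j\circ g_j$ send $C_0$ onto disjoint subintervals of $(a,b)$.

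Placements form a nonempty open subset of the $3J$-dimensional manifold $\mathrm{PGL}_2(\mathbb R)^J$. "Almost every" refers to Lebesgue measure in its charts.

#### 1.2.1 Examples

**A continued fraction set.** The Möbius maps $1/(x+1)$ and $1/(x+2)$ on $[1/3,3/4]$ generate the numbers whose partial quotients are all 1 or 2.

**A logistic Cantor set.** The maps $\pm\sqrt{x+6}$ on $[-3,3]$ are the inverse branches of $x^2-6$. After an affine change of variable, $C_k$ is the set of points that stay in $[0,1]$ for $k$ steps of the logistic map $6x(1-x)$.

**A trigonometric Cantor set.** The maps $\tan((\arctan x\pm\pi)/5)$ on $[-1,1]$ are two inverse branches of the rational function $\tan(5\arctan x)$.

### 1.3 Main results

**Theorem 1.**

*(a) For every IFS of Möbius maps, $C_k$ has an indicator of constant width and depth $O(k)$. Hence $s(C_k)=\Theta(k)$.*

*(b) Let $g_1,\dots,g_J$ be as in Definition 3, and suppose that at least one is not a rational function. Then for almost every placement,*

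$$s(C_k)\ge c\,J^k/k^2\qquad\text{for all }k\ge1,$$

*where $c>0$ depends only on $J$.*

By (1), part (b) is optimal up to the factor $k^2$. If some $g_j$ has no meromorphic extension to $\mathbb C$, as with a square root or a logarithm, the proof gives the same bound for almost every *affine* placement.

Our second result concerns individual systems. The construction in [7] is driven by a piecewise affine map $T$ that inverts all the $f_j$. We let $T$ be a rational function instead. Critical points and conjugacies are taken on the Riemann sphere.

**Theorem 2.** *Let $T$ be a real rational function of degree $D\ge2$, and consider an IFS with $T\circ f_j=\mathrm{id}$ on $C_0$ for every $j$.*

*(a) Suppose that some critical point of $T$ has an infinite orbit, and that $a$ is transcendental over the field generated by the coefficients of $T$. Then $s(C_k)=\Omega(J^k/k)$.*

*(b) Suppose that all critical orbits are finite, and that the Julia set of $T$ lies in $\mathbb R\cup\{\infty\}$. Then $T$ is conjugate to $z^{\pm D}$ or to plus or minus a Chebyshev polynomial, and $C_k$ has an indicator of constant width and depth $O(k)$.*

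The condition on $a$ excludes only countably many values, and power and Chebyshev maps have finite critical orbits. So for real Julia sets and all other values of $a$, polynomial size is equivalent to linear size, and occurs exactly for power and Chebyshev maps.

The trigonometric Cantor set falls under part (b). It shows that algebraic endpoints do not by themselves force large networks. Its maps also form a placement on a slightly larger interval, so "almost every" cannot be replaced by "every" in Theorem 1.

The exponential behavior also occurs with no generic parameter at all.

**Theorem 3.** *The logistic Cantor set satisfies $s(C_k)\ge2^{k-1}/k$ for all $k\ge1$.*

Section 2 gives one tool for lower bounds and one for upper bounds. Section 3 proves Theorem 1. Theorems 2 and 3 are proved in Appendix A.

## 2 Theoretical preliminaries

### 2.1 Endpoints of small networks

A polynomial is *multilinear* if it has degree at most one in each variable. Call elements $e_1,\dots,e_N$ of a field containing $\mathbb Q$ *independent* if no nonzero multilinear polynomial over $\mathbb Q$ vanishes at them. A sufficient condition is

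$$e_i\notin\mathbb Q(e_1,\dots,e_{i-1})\qquad(1\le i\le N).\tag{2}$$

Indeed, write a relation as $P_0+X_iP_1$, where $X_i$ is the last variable that occurs. By induction $P_1(e_1,\dots,e_{i-1})\ne0$, and solving for $e_i$ contradicts (2).

**Lemma 1.** *If a finite union $C$ of disjoint compact intervals has $N\ge1$ independent endpoints, then*

$$s(C)\ge\frac{N}{\log_2(N+1)}.$$

*Proof.* Let $\varphi$ be an indicator of $C$ with nonzero parameters $\theta\in\mathbb R^s$. For each of the endpoints $e_i$, choose an adjacent open interval in $\mathcal K\setminus C$ on which every ReLU acts either as the identity throughout or as zero throughout. On this interval

$$\varphi(x)=Q_i(\theta)x-P_i(\theta).$$

Here $P_i$ and $Q_i$ are multilinear integer polynomials: up to sign they are sums over paths in the network, and a path uses each parameter at most once.

The function $\varphi$ is negative on the interval and, by continuity, zero at $e_i$. Hence $Q_i(\theta)\ne0$ and $e_i=P_i(\theta)/Q_i(\theta)$.

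The $2^N$ polynomials

$$\prod_{i\in S}P_i\prod_{i\notin S}Q_i,\qquad S\subseteq\{1,\dots,N\},$$

have degree at most $N$ in each of $s$ variables. If $2^N>(N+1)^s$, they satisfy a nontrivial linear relation over $\mathbb Q$. Evaluating at $\theta$ and dividing by $\prod_iQ_i(\theta)$ gives a multilinear relation among the $e_i$. Therefore $2^N\le(N+1)^s$. ∎

### 2.2 Matrix products as NNF

The next lemma uses the gating and running minimum of [7]. In place of a preimage of $x$, the network carries a description of the interval containing $x$.

**Lemma 2.** *Suppose that there are vectors $\mathbf v_w\in\mathbb R^r$, matrices $A_{i,j}$, and linear forms $p_{i,e},q_{i,e}$ such that, for all words $w$ of length $i$ and $e\in\{a,b\}$,*

$$\mathbf v_{wj}=A_{i+1,j}\mathbf v_w,\qquad q_{i,e}(\mathbf v_w)>0,\qquad f_w(e)=\frac{p_{i,e}(\mathbf v_w)}{q_{i,e}(\mathbf v_w)}.$$

*Then $C_k$ has an indicator of width $W_0$ and depth $L_0k$, where $W_0,L_0$ depend only on $J$ and $r$.*

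*Proof.* For $(X,Y)\in\mathbb R^r\times\mathbb R^r$, put $d_e=q_{i,e}(Y)-p_{i,e}(X)$ and

$$\Psi_i(X,Y)=\max\{\min(d_a,-d_b),\ \min(-d_a,d_b)\}.$$

Let $Z_w(x)=(\mathbf v_w,x\mathbf v_w)$. At this point, for $|w|=i$, the number $d_e$ is a positive multiple of $x-f_w(e)$. So $\Psi_i(Z_w(x))\ge0$ if and only if $x\in f_w(C_0)$.

By compactness and disjointness, there is $\Lambda>0$ such that

$$-\Lambda\Psi_i(Z_{w'}(x))\ge\|Z_{w'}(x)\|_\infty\tag{3}$$

whenever $w\ne w'$ have the same length $i\le k$ and $x\in f_w(C_0)$.

Define the coordinatewise gate $G(Y,t)=\mathrm{ReLU}(Y-t)-\mathrm{ReLU}(-Y-t)$. It equals $Y$ for $t=0$ and vanishes for $t\ge\|Y\|_\infty$. Starting from $Z^0=Z_\emptyset(x)$, compute for $i=1,\dots,k$

$$Y_j=(A_{i,j}\oplus A_{i,j})Z^{i-1},\qquad t_j=\Psi_i(Y_j),$$

$$Z^i=\sum_jG\big(Y_j,\Lambda\,\mathrm{ReLU}(-t_j)\big),\qquad \mu_i=\max_jt_j.$$

Output $\varphi=\min_i\mu_i$, kept as a running minimum. Each step has bounded width and depth, with values carried through layers as $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$.

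By (3) and induction, $x\in f_w(C_0)$ with $|w|=i$ implies $Z^i=Z_w(x)$ and $\mu_i\ge0$. Thus $\varphi\ge0$ on $C_k$.

If $x\notin C_k$, take the least $i\ge1$ with $x\notin C_i$. Then $Z^{i-1}=Z_w(x)$ for some word $w$ of length $i-1$. Every $t_j$ at step $i$ is therefore negative, and $\varphi(x)<0$. ∎

## 3 Proof of Theorem 1

The proof has four steps.

1. Möbius maps compose as matrices, which gives part (a) (Section 3.1).
2. For part (b), we select $\Omega(J^k/k)$ endpoints. It suffices to exclude multilinear relations that hold identically in the placement (Section 3.2).
3. We construct a complex family in which these endpoints come from evaluating $g_1$ on a tight cluster that can be moved freely (Section 3.3).
4. We move the cluster to a singularity of $g_1$. Its points arrive one at a time, which gives (2) (Section 3.4).

### 3.1 Möbius maps

Represent $f_j$ by a $2\times2$ matrix $B_j$, with its sign chosen so that the denominator of $f_j$ is positive on $C_0$. Put $\mathbf v_w=B_{w_1}\cdots B_{w_i}\in\mathbb R^4$. Then $\mathbf v_{wj}=\mathbf v_wB_j$ is linear in $\mathbf v_w$, and $\mathbf v_w(e,1)^\top$ is a positive multiple of $(f_w(e),1)^\top$. Lemma 2 and (1) prove part (a).

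### 3.2 Reduction to an identity

Relabel the maps so that $g_1$ is not rational. We will find many independent endpoints.

**We may assume that $g_1$ has no meromorphic extension to $\mathbb C$.** If it has one, choose a rational number $r\notin C_0$ and conjugate the system by $\sigma(x)=1/(x-r)$. This replaces $g_j$ by $g_j\circ\sigma^{-1}$ and $M_j$ by $\sigma\circ M_j$, and preserves null sets of placements. The function $g_1(r+1/x)$ is not meromorphic at $0$, since $g_1$ is not rational. Moreover, a relation $P$ among the old endpoints gives the nonzero multilinear relation

$$X_1\cdots X_N\,P(r+1/X_1,\dots,r+1/X_N)$$

among the new ones. So independence for the new system implies independence for the old.

**The endpoints.** Let $m=\lceil\log_J(2k)\rceil$ and $n=k-m-2$. Assume $n\ge1$, as the remaining values of $k$ only affect $c$. Let $\mathcal W$ be the set of words of length $n$ that do not begin with the letter 2 and do not contain $m$ consecutive 2's. A union bound gives

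$$N:=|\mathcal W|\ge(J-1)J^{n-1}(1-nJ^{-m})\ge\frac{J^n}{4}\ge\frac{J^{k-3}}{8k}.\tag{4}$$

For $u\in\mathcal W$, define

$$y_u=f_2^{\,m}\circ f_u\circ f_1(a),\qquad e_u=f_1(y_u),$$

where the power denotes iteration. Each $e_u$ is an endpoint of $C_k$.

Let $\mathcal A\subset\mathbb R^{2J}$ be the set of parameters for which every map $f_j=\rho_jg_j+\tau_j$ sends $C_0$ into $(a,b)$. We allow overlaps and $\rho_j=0$. The set $\mathcal A$ is open and convex, and each $e_u$ is real analytic on it.

**Proposition 1.** *If $P$ is a nonzero multilinear polynomial over $\mathbb Q$, then $P((e_u)_{u\in\mathcal W})$ does not vanish identically on $\mathcal A$.*

This proposition implies part (b). Consider all tuples of Möbius maps with $M_j(g_j(C_0))\subset(a,b)$. Each $M_j$ is determined by the images of the endpoints and midpoint of $g_j(C_0)$, and these images can be any strictly monotone triple in $(a,b)$. So the connected components of this set of tuples correspond to the choices of orientations.

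Each component contains a nonempty open subset of $\mathcal A$. By the proposition and analyticity, $P((e_u))$ is not identically zero on any component, and its zero set has measure zero. There are countably many pairs $(k,P)$. Hence, for almost every placement, the $e_u$ are independent for every $k$. Lemma 1 and (4) give

$$s(C_k)\ge\frac{J^{k-3}}{8k^2\log_2J}.$$

The same argument on $\mathcal A$ itself proves the remark about affine placements.

### 3.3 Construction of the cluster

To prove Proposition 1, suppose that $P((e_u))\equiv0$ on $\mathcal A$. From now on $k$ is fixed.

Fix $x_0\in(a,b)$. Let $\Delta$ be the largest open disc centered at $x_0$ to which the germ of $g_1$ extends meromorphically. Its radius $R$ is finite. There is a point $\zeta\in\partial\Delta$ across which $g_1|_\Delta$ has no meromorphic extension, since otherwise compactness would let us enlarge the disc. Let $\Omega'$ and $\Omega$ be the concentric open discs of radii $2R$ and $3R$.

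Choose a disc $B\subset\Delta$ centered at $x_0$ on which every $g_j$ is holomorphic, bounded and injective. Adding real constants to the $g_j$ does not change our family of systems. We may therefore assume that the sets $g_j(B)$ are pairwise disjoint. Consider

$$f_2(y)=x_0+\rho\,(g_2(y)-g_2(x_0)),\qquad f_j(y)=\tau+\delta g_j(y)\quad(j\ne2).$$

Choose $\rho_0>0$ so large that $f_2(B)\supset\Omega$ when $\rho=\rho_0$.

When $(\tau,\delta)=(x_0,0)$, every intermediate point in the computation of $e_u$, after the initial point $a$, equals $x_0$. So the $e_u$ are holomorphic in $(\rho,\tau,\delta)$ near the segment $[0,\rho_0]\times\{(x_0,0)\}$. Real parameters near $(0,x_0,0)$ belong to $\mathcal A$. By the identity theorem,

$$P((e_u))=0\quad\text{for }\rho=\rho_0\text{ and all complex }(\tau,\delta)\text{ near }(x_0,0).\tag{5}$$

Fix $\rho=\rho_0$, and let $\beta:\Omega\to B$ be the inverse of $f_2$. It is injective and fixes $x_0$. The Schwarz lemma gives $|\beta(\lambda)-x_0|\le|\lambda-x_0|/3$. We replace $\tau$ by a new parameter $\lambda\in\Omega$, setting

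$$\tau=\beta^m(\lambda),\qquad \tau_i=f_2^{\,i}(\tau)=\beta^{m-i}(\lambda)\quad(0\le i<m).$$

The points $\tau_i$ lie in $B$, and they are pairwise distinct when $\lambda\ne x_0$.

**Lemma 3.** *The functions $y_u(\delta,\lambda)$ are holomorphic near $\{0\}\times\overline{\Omega'}$, and $y_u(0,\lambda)=\lambda$. For $u\ne v$,*

$$y_u-y_v=\delta^{\ell_{uv}}c_{uv}(\delta,\lambda),$$

*where $\ell_{uv}\ge1$, the function $c_{uv}$ is holomorphic, and $c_{uv}(0,\zeta)\ne0$.*

*Proof.* Each $f_u$ is, in a unique way determined by the word $u$, a composition of blocks $f_j\circ f_2^{\,i}$ with $j\ne2$ and $0\le i<m$. We have $f_1(a)=\tau+O(\delta)$, and such a block sends a point $\tau+O(\delta)$ to

$$\tau+\delta\big(g_j(\tau_i)+O(\delta)\big).$$

Finally, $f_2^{\,m}$ sends $\tau+O(\delta)$ to $\lambda+O(\delta)$. Apart from the constant $g_1(a)$, every evaluation of a $g_j$ takes place near one of the points $\tau_i\in B$. This proves the first assertion.

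Distinct words of equal length have a first differing block, reading from the left. Let these blocks have indices $(j,i)\ne(j',i')$. Their outputs differ by

$$\delta\big(g_j(\tau_i)-g_{j'}(\tau_{i'})+O(\delta)\big).$$

The leading coefficient is nonzero at $\lambda=\zeta$. For $j\ne j'$ this follows from the disjointness of the sets $g_j(B)$, and for $j=j'$ from injectivity.

All the maps applied afterwards are common to the two words. Each multiplies the difference by a holomorphic factor of the form $\delta(g_j'(\tau_i)+O(\delta))$ or $\rho_0g_2'(\tau_i)+O(\delta)$. These derivatives are nonzero, because the $g_j$ are injective on $B$. ∎

### 3.4 Moving the cluster to the singularity

Choose an angle $\vartheta$ such that all the numbers

$$\kappa_{uv}=\frac{e^{\mathrm i\ell_{uv}\vartheta}\,c_{uv}(0,\zeta)}{\zeta-x_0}\qquad(u\ne v)$$

have nonzero real part. Only finitely many angles modulo $2\pi$ are excluded. Put $\delta=\varepsilon e^{\mathrm i\vartheta}$, with $\varepsilon>0$ small.

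Write $v\prec u$ if $\operatorname{Re}\kappa_{uv}>0$. This is a total order on $\mathcal W$, since for small $\varepsilon$ it is the order of the real numbers $\operatorname{Re}\big(y_u(\delta,\zeta)/(\zeta-x_0)\big)$.

As $\varepsilon\to0$, each map $y_u(\delta,\cdot)$ tends to the identity on $\overline{\Omega'}$ together with its derivatives. For small $\varepsilon$ it is therefore injective on $\Omega'$, and its image contains $\overline\Delta$. The set

$$U_u=\{\lambda\in\Omega':y_u(\delta,\lambda)\in\Delta\}$$

contains $x_0$ and is convex, since its boundary is $C^2$-close to a circle.

Let $\lambda_u\in\partial U_u$ be the point with $y_u(\delta,\lambda_u)=\zeta$. Then $\lambda_u\to\zeta$ as $\varepsilon\to0$, so Lemma 3 gives

$$\frac{y_v(\delta,\lambda_u)-x_0}{\zeta-x_0}=1-\varepsilon^{\ell_{uv}}\big(\kappa_{uv}+o(1)\big).$$

If $v\prec u$, the right side has modulus less than 1 for small $\varepsilon$. Thus

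$$\lambda_u\in U_v\qquad\text{whenever }v\prec u.\tag{6}$$

Fix $\varepsilon$ small enough for all these statements and for (5). Each function

$$e_u(\lambda)=\beta^m(\lambda)+\delta\,g_1(y_u(\delta,\lambda))$$

is meromorphic on $U_u$. We claim that their germs at $x_0$, in the order $\prec$, satisfy (2).

Suppose instead that the germ $e_u$ equals a rational expression $H$ in the germs $e_v$ with $v\prec u$. Then $H$ is meromorphic on the convex open set

$$V=\Omega'\cap\bigcap_{v\prec u}U_v,$$

which contains $\lambda_u$ by (6). The identity theorem gives $H=e_u$ on the convex set $V\cap U_u$. Consequently

$$\frac{H-\beta^m}{\delta}\circ y_u(\delta,\cdot)^{-1}$$

is meromorphic on a neighborhood of $\zeta$ and equals $g_1$ on the part of that neighborhood inside $\Delta$. This contradicts the choice of $\zeta$.

The germs $e_u$ are therefore independent, contradicting (5). This proves Proposition 1 and Theorem 1. ∎

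## 4 Future work

Theorem 1 leaves open the systems whose maps are all rational but not all Möbius. Their endpoints are rational functions of degree $2^{O(k)}$ in a fixed number of parameters. The count in Lemma 1 shows that only $O(k)$ of them can be independent, so a different method is needed.

Theorem 2 does not treat maps with finite critical orbits and non-real Julia set, or arbitrary algebraic initial intervals. Finally, our lower bounds concern exact expression. It would be interesting to determine how the required size grows as the error allowed in the endpoints tends to zero.

## References

[1] G. Averkov, C. Hojny and M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. arXiv:2502.06283.

[2] W. Baur and K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Computational Complexity* 8, 1999.

[3] A. F. Beardon. *Iteration of Rational Functions*. Springer, 1991.

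[4] B. Bolorkhuu and T. Gantumur. Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames. arXiv:2607.20586.

[5] I. Daubechies, R. DeVore, N. Dym, et al. Neural network approximation of refinable functions. *IEEE Transactions on Information Theory* 69, 2023.

[6] I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55, 2022.

[7] N. Dym, B. Sober and I. Daubechies. Expression of fractals through neural network functions. arXiv preprint, May 2019.

[8] T. Gantumur. Exact ReLU realization of tensor-product refinement iterates. arXiv:2605.03917.

[9] M. Han and T. J. Tucker. Finite index theorems for iterated Galois groups of preperiodic points for unicritical polynomials. arXiv:2508.00266.

[10] J. Heintz and M. Sieveking. Lower bounds for polynomials with algebraic coefficients. *Theoretical Computer Science* 11, 1980.

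[11] J. Milnor. *Dynamics in One Complex Variable*, third edition. Princeton University Press, 2006.

[12] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[13] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *FOCS*, 1991.

[14] M. Stoll. Galois groups over $\mathbb Q$ of some iterated polynomials. *Archiv der Mathematik* 59, 1992.

[15] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[16] R. W. K. Odoni. The Galois theory of iterates and composites of polynomials. *Proceedings of the London Mathematical Society* 51, 1985.

[17] R. Pink. Profinite iterated monodromy groups arising from quadratic morphisms with infinite postcritical orbits. arXiv:1309.5804.

[18] J. E. Volder. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers* EC-8, 1959.

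## A Additional proofs

The two lower bounds below use ramification that first appears at the last level of the IFS. This is a standard technique in the Galois theory of iterates [14, 16, 17]. Han and Tucker [9] prove a general result that includes, for large $k$, the field degree statement behind Theorem 3. We give direct proofs of what we need.

**Proof of Theorem 2(a).** Let $F\subset\mathbb C$ be the algebraic closure of the coefficient field of $T$. Let $\mathcal V$ be the set of critical values of $T$, so $|\mathcal V|\le2D-2$.

Among critical values with infinite orbit, write $v<v'$ if $T^i(v)=T^j(v')$ for some $i>j\ge0$. This relation is transitive and irreflexive, so it has a maximal element $v$. Choose a critical point $c$ with $T(c)=v$. For $k\ge2$, put $n=k-1$ and $t=T^n(v)$. The critical values of $T^n$ form the set $\bigcup_{j<n}T^j(\mathcal V)$. By maximality, $t$ is not one of them.

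For words $u$ of length $n$, put $y_u=f_u(a)$ and $e_u=f_1(y_u)$. The $y_u$ are distinct, $T(e_u)=y_u$, and $T^n(y_u)=a$. Since $a$ is transcendental over $F$, the field generated over $F$ by the $e_u$ is the function field of a smooth projective curve. We regard its elements, including $a$, as meromorphic functions on the compact connected Riemann surface $X$ of complex points of this curve.

For each $u$, choose $\xi_u\in X$ with $e_u(\xi_u)=c$. Then $a(\xi_u)=t$. Near $\xi_u$, every $y_{u'}$ is a local inverse of $T^n$ composed with $a$. Such an inverse is determined by its value at $t$, so the values $y_{u'}(\xi_u)$ are distinct. Hence

$$\mathcal B_u=\{u':y_{u'}(\xi_u)\in\mathcal V\}$$

has at most $2D-2$ elements. It contains $u$.

If $u'\notin\mathcal B_u$, then $T^{n+1}$ is unramified at $e_{u'}(\xi_u)$. Thus, near $\xi_u$, we have $e_{u'}=\Phi(a)$ with $\Phi$ meromorphic at $t$. Every element of the field generated by these $e_{u'}$ has the same form. The function $e_u$ does not: otherwise $T^{n+1}\circ\Phi=\mathrm{id}$ and $\Phi(t)=c$, which contradicts the chain rule at the critical point $c$. Therefore

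$$e_u\notin F(e_{u'}:u'\notin\mathcal B_u).$$

Repeatedly choose a remaining word $u$ and discard $\mathcal B_u$. This selects at least $J^{k-1}/(2D-2)$ words. In reverse order of selection, their endpoints satisfy (2). Lemma 1 finishes the proof. ∎

**Proof of Theorem 2(b).** We use three classical facts about maps of degree at least two.

- A rational map whose critical orbits are finite and whose Julia set is not the sphere has a superattracting cycle [11, Corollary 16.5].
- At a superattracting fixed point, either the Böttcher coordinate maps the immediate basin conformally onto the unit disc, or the maximal Böttcher disc has radius less than one and has a critical point on its boundary [11, Theorem 9.3]. In the second case that critical orbit is infinite, since it converges to the fixed point without reaching it.
- A polynomial for which $[-1,1]$ is completely invariant is plus or minus a Chebyshev polynomial [3, Theorem 1.4.1].

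*Normal form.* The Fatou set contains both open half-planes, so it has at most two components, and $T$ permutes them. Let $\omega$ be a superattracting periodic point and $U$ its component. Then $U$ is completely invariant under $T^2$, and $T^2(\omega)=\omega$. By the second fact, $U$ is conformally a disc and $T^{-2}(\omega)=\{\omega\}$.

If $\omega$ is not real, then $\{\omega,\bar\omega\}$ is the exceptional set of $T$. Send these points to $0,\infty$ and the extended real line to the unit circle. Then $T$ becomes $\alpha z^{\pm D}$ with $|\alpha|=1$.

If $\omega\in\mathbb R\cup\{\infty\}$, then $U$ is the whole Fatou set and $T^{-1}(\omega)=\{\omega\}$. A real Möbius conjugation makes $T$ a polynomial. Its Julia set is real and connected, hence an interval, and the third fact applies.

In either case, for some real Möbius map $M$ and real constant $\gamma$,

$$T(h(\xi))=h(\pm D\xi+\gamma),\qquad h=M\circ\tan\quad\text{or}\quad h=M\circ\cos.$$

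*Linearization.* In the cosine case $C_0\subset M([-1,1])$. Indeed, a real point outside this arc has at most two real preimages under $T^2$, whereas a point of $C_0$ has at least $J^2\ge4$. So in both cases $h$ maps some compact interval $I$ homeomorphically onto $C_0$, with $I\subset[0,\pi]$ in the cosine case.

Put $\tilde f_j=(h|_I)^{-1}\circ f_j\circ h$. The continuous function $\pm D\tilde f_j(\xi)+\gamma$ takes its value in $\xi+\pi\mathbb Z$ in the tangent case, and in $\pm\xi+2\pi\mathbb Z$ in the cosine case. These branches are disjoint over the interior of $I$. By connectedness,

$$\tilde f_j(\xi)=\epsilon_j\xi/D+\eta_j,\qquad\epsilon_j\in\{-1,1\}.$$

*Matrix products.* We use successively smaller rotations, as in the CORDIC algorithm [18]. For $|w|=i$, write $\tilde f_w(\xi)=\epsilon_wD^{-i}\xi+\eta_w$, and set $O_w=\operatorname{Rot}(\eta_w)\operatorname{diag}(1,\epsilon_w)$, where $\operatorname{Rot}$ denotes a planar rotation. Then

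$$O_{wj}=O_w\operatorname{Rot}(D^{-i}\eta_j)\operatorname{diag}(1,\epsilon_j),\qquad
\begin{pmatrix}\cos\tilde f_w(\xi)\\ \sin\tilde f_w(\xi)\end{pmatrix}
=O_w\begin{pmatrix}\cos(D^{-i}\xi)\\ \sin(D^{-i}\xi)\end{pmatrix}.$$

The function $h$ is a quotient of two linear combinations of $1,\cos,\sin$ with no common zero. It is finite on $I$, so its denominator can be taken positive there. Since $f_w(h(\xi))=h(\tilde f_w(\xi))$, Lemma 2 applies with $\mathbf v_w=(1,O_w)\in\mathbb R^5$. ∎

**Proof of Theorem 3.** The case $k=1$ follows from (1). Let $k\ge2$, $n=k-1$, $T(x)=x^2-6$, and $P_i=T^i+3$. For $i\ge1$,

$$P_i(x)\equiv x^{2^i}\pmod3,\qquad P_i(0)\equiv-3\pmod9.$$

So $P_n$ is irreducible by Eisenstein's criterion. The integer $P_k(0)/3$ is positive, odd, and congruent to $-1$ modulo 3. It is not a square, so some prime $p\ge5$ divides $P_k(0)$ to an odd power.

This prime divides no $P_i(0)$ with $1\le i<k$. Otherwise $T(-3)=T(3)=3$ would give $P_k(0)\equiv6\pmod p$. Now $P_n'=2^n\prod_{i=0}^{n-1}T^i$, and at a zero of $T^i$ the polynomial $P_n$ takes the value $P_{n-i}(0)$. It follows that $P_n$ has distinct roots modulo $p$. In particular, $p$ is unramified in the splitting field $L$ of $P_n$.

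We have

$$P_k(0)=P_n(-6)=\prod_{P_n(y)=0}(y+6).$$

At a prime of $L$ above $p$, exactly one factor has nonzero valuation, and that valuation is odd. The Galois group is transitive on the roots, so every factor plays this role at some prime. Hence no nonempty product of distinct factors is a square in $L$.

By Kummer theory, the products of subsets of the $2^{k-1}$ numbers $\sqrt{y+6}$ are linearly independent over $L$. These numbers have the form $f_w(-3)$ with $|w|=k$, so they are independent endpoints of $C_k$. Lemma 1 gives

$$s(C_k)\ge\frac{2^{k-1}}{\log_2(2^{k-1}+1)}\ge\frac{2^{k-1}}{k}.\qquad∎$$
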